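\documentclass[12pt]{iopart}
\usepackage{amsfonts, amssymb, amsthm}

\newcommand{\one}{\underline{1}}
\newcommand{\tc}{\tau_{\rm c}}
\newcommand{\trace}{{\rm tr}\,}
\newcommand{\cost}{{\rm cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[The smallest entropy growth rate of doubly stochastic matrices]{The smallest entropy growth rate of doubly stochastic matrices with fast correlation decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest entropy growth rate $h$ compatible with a fast decay of correlations is determined, up to constant factors, for doubly stochastic matrices of large dimension $d$. It is proven that a correlation decay time $\tc\le\sqrt d/(\log d)^6$ forces $h\ge c\,2^{\log^* d}(\log d)/d$, where $\log^*$ is the iterated logarithm. Doubly stochastic matrices with an entropy growth rate of this order are constructed, and all their eigenvalues except one vanish. The unbounded factor $2^{\log^* d}$ is therefore both necessary and sufficient.
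\end{abstract}

\section{Introduction}

A Markov chain has to use randomness in order to forget its initial state. For a Markov matrix $M$ of dimension $d$ with stationary distribution $\pi$, the randomness used in one step and the time needed to forget are measured by the entropy growth rate and the correlation decay time
$$
 h=-\sum_{x,y}\pi_x M(x,y)\log M(x,y)\>,\qquad \tc=-\frac1{\log|\nu|}\>.
$$
Here $\nu$ is the second largest eigenvalue in modulus, and $\tc=0$ if $\nu=0$. Horvat \cite{horvat} studied both quantities in the uniform ensemble of Markov matrices, where $\pi$ is asymptotically uniform. He found $h\sim\log d$ and $|\nu|\sim d^{-1/2}$, so that $h\tc$ tends to a constant. (The constant is printed there as $1/2$; the two formulas give $2$.) He also raised the question of how closely the two quantities are connected. The circular law for this ensemble was later proved in \cite{bcc}. Links between entropy and mixing were explored in \cite{mihelich}, and the mixing time of several sparse random chains was shown to be asymptotic to $(\log d)/h$ \cite{bcs,bp}.

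Here we ask how far the typical relation can be beaten by a well chosen matrix: {\it how small can $h$ be if $\tc$ is small?} The stationary distribution must be fixed, because a matrix with identical rows has $\nu=0$ and can have arbitrarily small $h$. We take it to be uniform, so $M$ is doubly stochastic.

If $\nu=0$, then all entries of $M^{d-1}$ equal $1/d$, and the chain rule for entropy gives $h\ge(\log d)/(d-1)$. In the other direction, the binary de Bruijn chain has $\nu=0$ and $h=\log2$. The best earlier example known to us is that of Mehta and Schulman \cite{ms}, who were interested in edge expansion. It has $\nu=0$ and $h=O(d^{-1/2}\log d)$. Mehta \cite{mehta} proposed a further family, whose nonnegativity is left there as a conjecture, and which would give $h=O((\log d)^2/d)$.

The true order differs from all of these. Let $\log^*d$ be the number of times the logarithm must be applied to $d$ to obtain a value at most $1$. We also use the total deviation of $M$ from a deterministic rule,
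$$
 \delta(M)=\sum_x\Big(1-\max_yM(x,y)\Big)\>.
$$

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $d$.

{\rm (a)} There is a doubly stochastic matrix of dimension $d$ with $\nu=0$ and
$$
 h\le C\,2^{\log^*d}\,\frac{\log d}{d}\>,\qquad \delta(M)\le C\,2^{\log^*d}\>.
$$

{\rm (b)} Every doubly stochastic matrix of dimension $d$ with $\tc\le\sqrt d/(\log d)^6$ satisfies
$$
 h\ge c\,2^{\log^*d}\,\frac{\log d}{d}\>,\qquad \delta(M)\ge c\,2^{\log^*d}\>.
$$
\end{theorem}

Both parts come from a recursion in which a parameter is exponentiated while the entropy doubles. In section 3 we replace a perfectly mixed reservoir by almost deterministic paths and a smaller reservoir. Two such replacements, followed by one more path, give an exponentially better one. In section 4 we show that a set which retains the chain for a long time either carries much entropy or splits into two such sets, with logarithmically weaker retention.

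\section{Preliminaries}

Logarithms are natural and $\one=(1,\ldots,1)^T$. The constants $c$, $C$ and those implied by $O(\cdot)$ are absolute. Estimates and inequalities for vectors and matrices are meant entry by entry.

A row with largest entry $1-u$ has entropy at most $u\log(e/u)+u\log d\le2u\log d+1/d$. Hence a doubly stochastic matrix satisfies
\beq
 d\,h\le2\,\delta(M)\log d+1\>.
 \label{eq:fano}
\eeq
It is thus enough to prove the upper bound for $\delta(M)$ and the lower bound for $h$.

\subsection{Prescribing the eigenvectors}

We say that a real matrix has {\it trivial spectrum} if $1$ is a simple eigenvalue and all other eigenvalues vanish. Let $W$ be such a matrix, with $Wr=r$. Let $\omega$ be a positive vector with $\omega^Tr\ne0$ and $n=\omega^T\one\ge2$. In the spirit of Brauer's rank-one perturbations \cite{brauer}, define
$$
 W^\circ=I+\Big(I-\frac{r\omega^T}{\omega^Tr}\Big)(W-I)\Big(I-\frac{\one\,\omega^T}{n}\Big)\>.
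$$
Then $W^\circ\one=\one$ and $\omega^TW^\circ=\omega^T$. The restriction of $W^\circ$ to $\omega^\perp$ is conjugate to the map induced by $W$ on the quotient by $r$, which is nilpotent. So $W^\circ$ has trivial spectrum. In terms of the defects $\xi=(W-I)\one$ and $\zeta^T=\omega^T(W-I)$ we have
\beq
 W^\circ=W-\frac{\xi\omega^T}{n}-\frac{r\zeta^T}{\omega^Tr}
 +\frac{\omega^T\xi}{n\,\omega^Tr}\,r\omega^T\>.
 \label{eq:repair}
\eeq
Suppose further that $W^\circ\ge W_0-\Gamma\,\one\,\omega^T/n^2$, where $W_0\ge0$ and $\Gamma\ge0$. With $\kappa=\min(1,(\Gamma+2)/n)$, the {\it damped} matrix
\beq
 M=(1-\kappa)W^\circ+\kappa\,\frac{\one\,\omega^T}{n}
 \ \ge\ (1-\kappa)W_0+\frac{2\,\one\,\omega^T}{n^2}
 \label{eq:damp}
\eeq
is a Markov matrix with trivial spectrum and stationary distribution $\omega/n$.

\subsection{The chain inside a subset}

Let $M$ be doubly stochastic and let $M_B$ be its restriction to a set of states $B$. We write $\lambda(B)$ for the Perron root of $M_B$, and
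$$
 t_k(B)=\trace M_B^k\>,\qquad G^B_K(y,x)=\sum_{0\le k\le K}M_B^k(y,x)\>.
$$
Let $p^B_K(x)$ be the probability that the chain started at $x$ returns to $x$ within $K$ steps without leaving $B$. The column sums of $M_B^k$ are at most $1$. Together with the strong Markov property this gives
\begin{eqnarray}
 \sum_yG^B_K(y,x)\le K+1\>,\label{eq:G1}\\
 G^B_K(y,x)\le P_y(\textrm{reach $x$ inside $B$})\,G^B_K(x,x)\>,\label{eq:G2}\\
 G^B_K(x,x)\le1+2p^B_K(x)\qquad\textrm{if }p^B_K(x)\le1/2\>.\label{eq:G3}
\end{eqnarray}
Suppose that $\sum_{K<k\le T}M^k_B(x,x)\ge p\,G^B_T(x,x)$. Then, with probability at least $p$, the chain started at $x$ visits $x$ at a time later than $K$ without leaving $B$. The same holds for the chain $M^T$. By iteration the chain stays in $B$ up to time $jK$ with probability at least $p^j$, and therefore
\beq
 \lambda(B)\ge p^{1/K}\ge1-\frac{\log(1/p)}{K}\>.
 \label{eq:perron}
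\eeq

\subsection{The decomposition into cycles}

A {\it cycle} $\gamma$ is a directed cycle without repeated states, possibly of length one. Its length is $|\gamma|$, and its weight $w(\gamma)$ is the product of its transition probabilities. We need the circulation decomposition of \cite{qian} in the following form.

\begin{lemma}\label{lem:cycles}
For an irreducible doubly stochastic $M$ there are numbers $f(\gamma)\in[0,1]$ such that, for all $x,y,K$ and $B\ni x$,
$$
 \sum_{\gamma\ni(x\to y)}f(\gamma)=M(x,y)\>,\qquad
 \sum_{x\in\gamma\subset B,\ |\gamma|\le K}f(\gamma)\ge p_K^B(x)\>.
$$
\end{lemma}

\begin{proof}
Give a set of edges the product of their transition probabilities as its weight. We use two facts about the spanning trees directed towards a root $x$; see \cite{wilson} and \cite[chapter 4]{lp}. By the Markov chain tree theorem their total weight is proportional to $\pi_x$, so it is a number $Z_0$ independent of $x$. By Wilson's theorem, in a tree chosen proportionally to its weight, the path from $y$ to $x$ is distributed as the loop erasure of the chain run from $y$ until it reaches $x$.

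Let $Z_0f(\gamma)$ be the total weight of the maps of the state set into itself whose only cycle is $\gamma$. A map whose only cycle contains $x$ is the same thing as a tree rooted at $x$ together with an edge leaving $x$. Hence the restriction of $f$ to the cycles through $x$ is the law of the loop-erased first-return excursion from $x$. Loop erasure keeps the first edge of the excursion, does not increase its length, and adds no states. Both claims follow.
\end{proof}

\section{The matrices with small entropy and vanishing decay time}

Let $1\le v<n$ be integers. Take a set $X$ of $n-v$ states and one further state $*$, the reservoir. Put $\omega=1$ on $X$ and $\omega(*)=v$. A {\it reservoir matrix of type $(n,v)$} is a Markov matrix $M$ on $X\cup\{*\}$ with trivial spectrum and $\omega^TM=\omega^T$. Its {\it leak} is $\eps=1-M(*,*)$, and its {\it cost} is
$$
 \cost(M)=v\eps+\sum_{x\in X}\Big(1-\max_{y\in X}M(x,y)\Big)\>.
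$$
Its {\it roughness} is the least $\beta\ge1$ such that
$$
 M(*,x)\le\frac{\beta}{n^2}\>,\qquad M(x,*)\le\frac{\beta v}{n^2}\qquad\textrm{for all }x\in X\>.
$$
In particular $\eps\le\beta/n$. A reservoir matrix of type $(d,1)$ is doubly stochastic, with $\nu=0$ and $\delta(M)\le\cost(M)$.

As in \cite{ms}, we start from an orthogonal conjugate of a nilpotent shift. Let $S$ be the $L\times L$ matrix with $S(t,t+1)=1$ and all other entries zero.

\begin{lemma}\label{lem:line}
There is a symmetric orthogonal matrix $U=I+O(1/L)$ with $|U\one|\le\sqrt2$ such that $\tilde S=USU$ satisfies $\tilde S\ge S-O(L^{-2})$ and has all row and column sums equal to $1+O(1/L)$.
\end{lemma}

\begin{proof}
Put $\phi_t=\sqrt{2L/(L+1)}\,\sin(\pi t/(L+1))$, so that $\phi^T\phi=L$. Let $z=\one+\phi$, $P=2zz^T/z^Tz$ and $U=I-P$. Then $0\le P\le C/L$ and $U\one=-\phi$. The matrix $D=S-I$ satisfies $D\one=-e_L$ and $\one^TD=-e_1^T$, while $D\phi$ and $\phi^TD$ are $O(1/L)$. Hence $(\tilde S-I)\one=-UD\phi=O(1/L)$, and likewise for the columns. Finally, $z^TDz=O(1)$ gives
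$$
 \tilde S-S=-DP-PD+PDP=\frac{2}{z^Tz}\,(e_Lz^T+ze_1^T)+O(L^{-2})\>,
$$
and the first term on the right is nonnegative.
\end{proof}

Note that $U$ changes the largest absolute entry of a vector by at most a constant factor.

\begin{lemma}\label{lem:base}
If $\rho=n/v\ge3$, there is a reservoir matrix of type $(n,v)$ with leak at least $1/n$, and with cost and roughness $O(\rho)$.
\end{lemma}

\begin{proof}
Take $L=n-v$, $W=\tilde S\oplus(1)$ and $r=e_*$. Then $\omega^Tr=v$. The defects $\xi$ and $\zeta$ are $O(1/n)$, so (\ref{eq:repair}) gives $W^\circ(x,y)-W(x,y)=O(\rho\,\omega(y)/n^2)$. Apply (\ref{eq:damp}) with $W_0=S\oplus(1)$ and $\Gamma=C\rho$. The cost is at most $n\kappa+1$. The bounds on the leak and the roughness are immediate.
\end{proof}

The next lemma places one reservoir matrix inside the reservoir of another.

\begin{lemma}\label{lem:nest}
Let $M_1$ and $M_2$ have types $(n_1,n_2)$ and $(n_2,v)$, leaks $\eps_i$ and roughnesses $\beta_i$. There is a reservoir matrix of type $(n_1,v)$ with leak at least $\eps_2$, cost at most $\cost(M_1)+\cost(M_2)$, and roughness at most $\max(\beta_1,\beta_2n_1^2/n_2^2)$.
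\end{lemma}

\begin{proof}
Replace the reservoir of $M_1$ by the state set $\Omega$ of $M_2$, which has weights $\omega_2$. For $x,x'\in X_1$ and $y,y'\in\Omega$ put
$$
 \begin{array}{ll}
 M(x,x')=M_1(x,x')\>,\quad & M(x,y)=M_1(x,*)\,\omega_2(y)/n_2\>,\\
 M(y,x)=M_1(*,x)\>, & M(y,y')=(1-\eps_1)M_2(y,y')\>.
 \end{array}
$$
This is a Markov matrix. It preserves the combined weights, because $\sum_{x\in X_1}M_1(x,*)=n_2\eps_1$. On functions constant on $\Omega$ it acts as $M_1$. On the complementary space of functions supported in $\Omega$ with zero $\omega_2$-mean it acts as $(1-\eps_1)M_2$, which is nilpotent there. So the spectrum is trivial. The factor $1-\eps_1$ increases the cost of $M_2$ by at most $n_2\eps_1$, which is the reservoir term of $\cost(M_1)$. The other two bounds can be read from the entries.
\end{proof}

The main step shrinks the reservoir by a factor exponential in $\eps n$. We split the reservoir according to the time elapsed since it was entered, a variant of state splitting in symbolic dynamics \cite{lm}. The elapsed time is stored on a new path. Only the exponentially small mass which outlasts much of this path still needs a reservoir.

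\begin{lemma}\label{lem:shrink}
Let $M$ have type $(n,v)$ with $v\le n/2$, leak $\eps\ge1/n$ and roughness $\beta$. Put $\Gamma=1+\beta^3v/n$. Let $L$ and $v'$ be integers with
$$
 n\le L\le3n\>,\qquad n\,e^{-\eps n/2}\le v'\le v\>,
$$
and let $n'=n-v+L+v'$. There is a reservoir matrix of type $(n',v')$ with leak at least $1/n'$, cost at most $\cost(M)+C\Gamma$ and roughness at most $C(\beta+\Gamma)$.
\end{lemma}

\begin{proof}
Write $\mu=1-\eps$, $a_x=M(x,*)$ and $b_x=M(*,x)$ for $x\in X$. Put $\chi_t=\min(1,2(L+1-t)/L)$ and define vectors of length $L$ by
$$
 u_t=\frac{\mu^{t-1}\chi_t}{20\beta}\>,\qquad
 \alpha=\frac{\one}{\one^Tu}\>,\qquad \eta=\mu u-Su\>.
$$
Since $\eps L\ge1$, we have $\one^Tu\ge c/(\beta\eps)$, and so $\alpha=O(\beta^2/n)$. The entry $\eta_t=\mu^t(\chi_t-\chi_{t+1})/(20\beta)$ vanishes for $t\le L/2$. Hence $0\le\eta\le e^{-\eps n/2}/n\le v'/n^2$.

Order the new states as $X$, the path $\{1,\ldots,L\}$, and $*$. Let
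$$
 W=\left(\begin{array}{ccc}
 M_X & a(U\alpha)^T & 0\\ (Uu)b^T & \tilde S & U\eta\\ b^T & 0 & \mu
 \end{array}\right),\qquad
 W_0=\left(\begin{array}{ccc}
 M_X & 0 & 0\\ 0 & S & 0\\ b^T & 0 & \mu
 \end{array}\right).
$$
Because $\alpha^Tu=1$ and $Su+\eta=\mu u$, the vectors $(g,\,sUu,\,s)$ form an invariant subspace, on which $W$ acts as $M$ acts on $(g,s)$. The quotient is parametrized by $(g,z,s)\mapsto z-sUu$, and $W$ acts on it as $\tilde S$. Therefore $W$ has trivial spectrum, with fixed vector $r=(\one,Uu,1)$.

We apply (\ref{eq:repair}) with the new weights $\omega=(\one,\one,v')$, whose sum is $n'\in[n,4n]$. We have $r=O(1)$ and
$$
 \omega^Tr\ge n-v-\sqrt2\,L/20\ge n/4\>.
$$
The new off-diagonal blocks satisfy
$$
 a(U\alpha)^T=O(\Gamma/n^2)\>,\qquad (Uu)b^T=O(1/n^2)\>,\qquad U\eta=O(v'/n^2)\>.
$$
Also $a$ and $vb$ are $O(\Gamma/n)$. The row and column sums of $M_X$ are $1-a_x$ and $1-vb_x$. With lemma \ref{lem:line} it follows that $\xi=O(\Gamma/n)$, that $\zeta_y=O(\Gamma/n)$ for $y\ne*$, and that $\zeta_*=-\eps v'+O(v'/n)$. Thus
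$$
 W^\circ(x,y)=W(x,y)+O\Big(\frac{\Gamma\omega(y)}{n^2}\Big)
 +\frac{r_x\,\eps v'}{\omega^Tr}\,{\bf 1}_{y=*}\>.
$$
For $x$ outside the path, the last term lies between $0$ and $4\beta v'/n^2$. On the path it is $O(v'/n^2)$, since there $r_x=O(1/\beta)$. We conclude that $W^\circ\ge W_0-C\Gamma\,\one\,\omega^T/n'^2$, and that for $x\ne*$
$$
 W^\circ(*,x)\le C(\beta+\Gamma)/n^2\>,\qquad W^\circ(x,*)\le C(\beta+\Gamma)v'/n^2\>.
$$
The damped matrix (\ref{eq:damp}) has the required leak and roughness. Its cost is at most $\cost(M)+n'\kappa+1$, where the last unit accounts for the end of the path.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm}(a)]
For every ratio $\rho=n/v\ge3$ we construct, by induction on $n$, a reservoir matrix of type $(n,v)$ with leak at least $1/n$ and roughness at most $(\log\rho)^\Lambda$. We first fix a large absolute constant $\rho_0$. For $\rho\le\rho_0$ we use lemma \ref{lem:base}, and we choose $\Lambda\ge10$ so large that these matrices satisfy the roughness bound.

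For $\rho>\rho_0$ put $s=\log\rho$ and
$$
 n_1=\lfloor n/3\rfloor\>,\qquad n_2=\lfloor n_1/s^2\rfloor\>,\qquad v_2=\lceil n_2/s^{20}\rceil\>.
$$
Since $n=ve^s$, we have $s^2\le n_1/n_2\le2s^2$ and $v\le v_2\le2n_1s^{-22}$. The types $(n_1,n_2)$ and $(n_2,v_2)$ have ratios in $[3,s^{20}]$. By induction they are realized with roughness at most $\bar\beta=(20\log s)^\Lambda$. Lemma \ref{lem:nest} gives a matrix of type $(n_1,v_2)$ with leak $\eps\ge s^2/n_1$ and roughness at most $4s^4\bar\beta$.

Apply lemma \ref{lem:shrink} to this matrix with $v'=v$ and $L=n-n_1+v_2-v$. This is allowed, since $n_1\le L\le3n_1$ and $n_1e^{-s^2/2}\le ne^{-s}=v$. The result has type $(n,v)$, and
$$
 \Gamma\le1+128\,s^{-10}(20\log s)^{3\Lambda}\>.
$$
Its roughness is at most $Cs^4\bar\beta^3\le s^{5+\Lambda/2}\le s^\Lambda$. Here we used only $C\le s$ and $(20\log s)^3\le\sqrt s$, so $\rho_0$ does not depend on $\Lambda$. This closes the induction.

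The bound on $\Gamma$ is bounded uniformly in $s$. Hence the largest cost $T(\rho)$ of these matrices with ratio at most $\rho$ satisfies $T(\rho_0)=O(1)$ and
$$
 T(\rho)\le2\,T\big((\log\rho)^{20}\big)+C\qquad\textrm{for }\rho>\rho_0\>.
$$
In the variable $y=\rho^{1/40}$, one step replaces $y$ by $(40\log y)^{1/2}\le\log y$. The recursion therefore has depth at most $\log^*\rho+O(1)$, and $T(\rho)=O(2^{\log^*\rho})$. Take $(n,v)=(d,1)$ and use (\ref{eq:fano}).
\end{proof}

\section{The entropy forced by a fast correlation decay}

In this section $d$ is large and $M$ is doubly stochastic with $\tc\le\sqrt d/(\log d)^6$. In particular $M$ is irreducible. We may assume that $dh\le(\log d)^2$, since otherwise theorem \ref{thm}(b) holds.

\subsection{Long and short cycles}

Put $k_0=\lceil\sqrt d/(\log d)^4\rceil$. For $k\ge k_0$ we have
\beq
 \trace M^k\le1+d\,e^{-(k/k_0)(\log d)^2}\le1.1\>.
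 \label{eq:trace}
\eeq
Call a cycle {\it long} if $|\gamma|\ge k_0$ and {\it short} otherwise. With $f$ from lemma \ref{lem:cycles}, define
$$
 m(B)=\sum_{\gamma\subset B\ {\rm long}}f(\gamma)\>,\qquad
 V=\sum_{\gamma\ {\rm short}}f(\gamma)|\gamma|\>.
$$
The function $m$ is superadditive on disjoint sets. By lemma \ref{lem:cycles}, $dh=\sum_\gamma f(\gamma)\log(1/w(\gamma))$. A long cycle satisfies $|\gamma|w(\gamma)\le\trace M^{|\gamma|}\le1.1$, so
\beq
 dh\ge\frac13\,m(\{1,\ldots,d\})\,\log d\>.
 \label{eq:hm}
\eeq
Our task is to bound $m$ from below.

We first show that short cycles are negligible. For a short cycle take $j=\lceil k_0/|\gamma|\rceil\le2k_0/|\gamma|$. Then $|\gamma|w(\gamma)^j\le\trace M^{j|\gamma|}\le1.1$. If $|\gamma|\ge2$, this gives $\log(1/w(\gamma))\ge|\gamma|/(4k_0)$. The same bound holds for all cycles of length one with at most one exception, because $\sum_xM(x,x)^{k_0}\le1.1$. Therefore
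\beq
 V\le4k_0\,dh+1\le5k_0(\log d)^2\le\sqrt d\>.
 \label{eq:V}
\eeq
The entry $M^k(x,x)$ is at most the probability of a return to $x$ within $k$ steps. So lemma \ref{lem:cycles} gives $\trace M^k\le V$ for $1\le k<k_0$. By (\ref{eq:trace}) and (\ref{eq:V}), the excesses $E_k=(\trace M^k-1)_+$ satisfy
\beq
 \sum_{k\ge1}E_k\le\frac{d}{(\log d)^5}\>,\qquad
 \sum_{k\ge1}\frac{E_k}{k}\,e^{k/k_0}\le\sqrt d\>.
 \label{eq:excess}
\eeq
In particular, for every set $B$,
\beq
 \sum_{1\le k\le K}t_k(B)\le K+d/(\log d)^5\>.
 \label{eq:sumtrace}
\eeq

\subsection{The traces of an almost closed set}

The next lemma says that an almost closed set carries nearly the whole trace, even at times much shorter than its size. The idea is the classical one that an infinitely divisible law cannot have a very thin tail \cite{steutel}.

\begin{lemma}\label{lem:key}
Let $n$ be an integer with $d/(\log d)^2\le n\le d$, and let $1\le R\le d$. If $|B|\le n$ and $\lambda(B)\ge1-1/(Rn)$, then for every integer $a\ge2$
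$$
 \sum_{n/a\le k\le n}(1-t_k(B))_+\le6an\,R^{-1/(2a)}\>.
$$
\end{lemma}

\begin{proof}
Write $t_k=t_k(B)$ and $\lambda=\lambda(B)$. Put
$$
 Q(z)=\det(I-zM_B)=\exp\Big(-\sum_{k\ge1}\frac{t_kz^k}{k}\Big)\>,\qquad
 F(z)=\exp\Big(\sum_{k\ge1}\frac{E_kz^k}{k}\Big)\>.
$$
By (\ref{eq:excess}), $F(e^{1/k_0})\le e^{\sqrt d}$. Since $0\le t_k\le1+E_k$, the coefficients of $Q$ are bounded in modulus by those of $F(z)/(1-z)$, and hence by $e^{\sqrt d}$. The degree of $Q$ is at most $n$. So the coefficients $b_k$ of $QF$ satisfy $|b_k|\le(n+1)e^{2\sqrt d-(k-n)/k_0}$. As $n/k_0\ge\sqrt d(\log d)^2/2$, we obtain
\beq
 \sum_{k>2n}|b_k|(1+2/n)^k\le d^{-3}\>.
 \label{eq:tail}
\eeq

Let $s_k=1+E_k-t_k\ge(1-t_k)_+$ and
$$
 \sum_{k\ge0}q_kz^k=\exp\Big(\sum_{k\ge1}\frac{s_kz^k}{k}\Big)=\frac{Q(z)F(z)}{1-z}\>.
$$
Then $q_k\ge0$, $b_k=q_k-q_{k-1}$ and $Z:=\sum_{k<2n}q_k\ge1$. We have
$$
 Q(z)F(z)=(1-z)\sum_{k<2n}q_kz^k+q_{2n}z^{2n}+\sum_{k>2n}b_kz^k\>.
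$$
The left side vanishes at $z=1/\lambda\in[1,1+2/n]$. By (\ref{eq:tail}) this gives $q_{2n}\le(1-\lambda)Z+d^{-3}$. Using (\ref{eq:tail}) once more,
\beq
 q_k\le\frac{2Z}{Rn}\qquad\textrm{for all }k\ge2n\>.
 \label{eq:q}
\eeq

Put $\sigma=\sum_{n/a\le k\le n}s_k$, and let $Z_i$ be the sum of $q_k$ over $in/a\le k\le(i+2)n$. All terms of the identity $kq_k=\sum_{j=1}^ks_jq_{k-j}$ are nonnegative. Summing it over the range defining $Z_{i+1}$ gives $(i+3)nZ_{i+1}\ge\sigma Z_i$. Hence $Z_{2a}\ge(\sigma/(3an))^{2a}Z$. On the other hand $Z_{2a}\le6aZ/R$ by (\ref{eq:q}). Since $(6a)^{1/(2a)}\le2$, the lemma follows.
\end{proof}

\subsection{Traps and their splitting}

Fix $\theta=10^{-5}$. Let $N_B(T)=\sum_{x,y\in B}M_B^T(y,x)$, which is nonincreasing in $T$. For an integer $R$, we call a nonempty set $B$ an {\it $R$-trap} if
$$
 N_B(R|B|)\ge(\theta-1/R)\,|B|\>.
$$
Thus the chain started uniformly in $B$ stays there for $R|B|$ steps with probability at least $\theta-1/R$. From now on $R\ge R_0$, where $R_0$ is a sufficiently large absolute integer.

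\begin{lemma}\label{lem:trap}
An $R$-trap $B$ of size $n\ge d/(\log d)^2$ satisfies
$$
 m(B)\ge\frac{\theta}{20}\>,\qquad\lambda(B)\ge1-\frac{20}{\theta Rn}\>.
$$
\end{lemma}

\begin{proof}
With $T=Rn$ we have $\sum_{x,y}G_T^B(y,x)\ge\theta nT/2$. Let $Y=\{x\in B:p^B_T(x)\ge1/2\}$. By (\ref{eq:G1})--(\ref{eq:G3}) the same sum is at most $2T|Y|+2n^2$, so $|Y|\ge\theta n/8$. Lemma \ref{lem:cycles} gives $|Y|/2\le n\,m(B)+V$, and the first claim follows from (\ref{eq:V}).

By (\ref{eq:G2}) we also have $\sum_xG_T^B(x,x)\ge\theta T/2$. By (\ref{eq:sumtrace}), the times $k\le\theta T/20$ contribute at most $\theta T/4$ to this sum. So for some $x$ the later times contribute at least half of $G_T^B(x,x)$. Now apply (\ref{eq:perron}).
\end{proof}

Put $R^+=\lceil\exp(\exp((\log R)^3))\rceil$.

\begin{lemma}\label{lem:split}
Suppose that $R^+\le\log\log d$. Let $B$ be an $R^+$-trap of size $n\ge d/\log d$ with $m(B)\le\log R$. Then $B$ is the disjoint union of two $R$-traps, each of size at least $n/(R^+)^4$.
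\end{lemma}

\begin{proof}
Let $a=\lfloor(\log R^+)^{1/2}\rfloor$, and note that $n/a\ge d/(\log d)^2$. Since $(R^+)^{-1/(2a)}\le e^{-a/2}$, lemma \ref{lem:key} shows that every $D\subset B$ with $\lambda(D)\ge1-100/(\theta R^+n)$ satisfies
\beq
 \sum_{n/a\le k\le n}(1-t_k(D))_+\le n/a^2\>.
 \label{eq:full}
\eeq
By lemma \ref{lem:trap} this applies to $D=B$.

{\it Step 1: a range of lengths with few cycles.} Let $J=\lceil300\log R\rceil$ and $K_i=nR^{-4i}$. Because $\log a$ is of order $(\log R)^3$, we have $K_{J+1}\ge n/\sqrt a$. Consider, for $1\le i\le J$, the sums
$$
 \sum_{\gamma\subset B,\ k_0\le|\gamma|\le K_i}f(\gamma)\min(1,|\gamma|/K_{i+1})\>.
$$
A given cycle contributes at most $3f(\gamma)$ to their total. So one of them is at most $1/100$. Write $K=K_i$ and $K'=K/R^4$ for this index. By (\ref{eq:V}), the cycles contained in $B$ satisfy
\beq
 \sum_{|\gamma|\le K}f(\gamma)|\gamma|\le\frac K{50}\>,\quad
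 \sum_{|\gamma|\le K'}f(\gamma)|\gamma|\le\frac{K'}{50}\>,\quad
 \sum_{K'<|\gamma|\le K}f(\gamma)\le\frac1{100}\>.
 \label{eq:window}
\eeq

{\it Step 2: a state with many late returns.} Put
$$
 Y=\{x\in B:p^B_K(x)\ge1/2\}\>,\qquad g(x)=\sum_{K/2<k\le K}M_B^k(x,x)\>.
$$
By lemma \ref{lem:cycles} and the last bound in (\ref{eq:window}), the cycles in $B$ of length at most $K'$ through a given $x\in Y$ have total mass at least $0.49$. The middle bound then gives $|Y|\le K/R^4$. The first bound gives $\sum_xp^B_K(x)\le K/50$, so $\sum_{x\notin Y}g(x)\le K/25$ by (\ref{eq:G3}). On the other hand, (\ref{eq:full}) gives $\sum_{x\in B}g(x)\ge0.45K$. Using also (\ref{eq:sumtrace}), we find
$$
 \sum_{x\in Y}g(x)\ge0.4K\>,\qquad\sum_{x\in Y}\big(G^B_K(x,x)+R^4\big)\le3K\>.
$$
We can therefore fix a state $x$ for which $g=g(x)$ and $G=G^B_K(x,x)$ satisfy
\beq
 g\ge(G+R^4)/8\>.
 \label{eq:g}
\eeq

{\it Step 3: the first trap.} Let $A=\{y\in B:G_K^B(y,x)>g/2\}$. Then $x\in A$, and (\ref{eq:G1}) gives
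$$
 |A|\le3K/g\le24K/R^4\>.
$$
The visits to $x$ made after the first entry into $B\setminus A$ contribute at most $g/2$ to $g$. Hence
$$
 \sum_{K/2<k\le K}M_A^k(x,x)\ge g/2\ge G/16\>.
$$
So for both $M$ and $M^T$, with probability at least $1/16$, the chain started at $x$ visits $x$ after time $K/2$ without leaving $A$. By (\ref{eq:perron}), $\lambda(A)\ge1-6/K$. The statement for $M^T$ gives $\sum_yG^A_K(y,x)\ge K/32$. With (\ref{eq:G2}) and (\ref{eq:g}) we get
\beq
 |A|\ge\sum_{y\in A}P_y(\textrm{reach $x$ inside $A$})\ge\frac{K}{256g}\ge\frac{|A|}{768}\>.
 \label{eq:A}
\eeq
After reaching $x$, the chain stays in $A$ for a further $K/2$ steps with probability at least $1/16$. Since $R|A|\le K/2$ and $768\cdot16<1/\theta$, the set $A$ is an $R$-trap.

{\it Step 4: the second trap.} Let $A'=B\setminus A$, so that $|A'|\ge n/2$. Let $L$ be an integer with $1\le L\le R^+$. An entry into $A$ is followed, on average, by at least $g/2$ visits to $x$ within $K$ steps inside $B$. Hence, by (\ref{eq:G1}),
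$$
 \frac g2\sum_{y\in B}P_y(\textrm{reach $A$ inside $B$ by time $Ln$})
 \le\sum_{y\in B}G^B_{Ln+K}(y,x)\le2Ln\>.
$$
It follows that
\beq
 N_{A'}(Ln)\ge\big(\theta-1/R^+-4L/g\big)\,n\>.
 \label{eq:comp}
\eeq
Taking $L=R$ and using $g\ge R^4/8$, we see that $A'$ is an $R$-trap.

{\it Step 5: the first trap is not too small.} Suppose that $g>(R^+)^3$. Then (\ref{eq:comp}) shows that $A'$ is even an $\lfloor R^+/2\rfloor$-trap. By lemma \ref{lem:trap}, (\ref{eq:full}) holds for $D=A'$.

Put $n'=\lfloor K/R\rfloor$. Then $n'\ge|A|$ and $n'\ge n/\sqrt a$. Lemma \ref{lem:key} for the set $A$, with the parameters $n'$, $R/6$ and $2$, gives
$$
 \sum_{n'/2\le k\le n'}(1-t_k(A))_+\le12n'(R/6)^{-1/4}\le n'/10\>.
$$
By (\ref{eq:full}) the corresponding sum for $A'$ is also at most $n'/10$. So the average of $t_k(A)+t_k(A')$ over this range is at least $1.6$. But $A$ and $A'$ are disjoint, so $t_k(A)+t_k(A')\le\trace M^k\le1.1$. This contradiction shows that $g\le(R^+)^3$. Now (\ref{eq:A}) and $K\ge n/\sqrt a$ give $|A|\ge n/(R^+)^4$.
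\end{proof}

\begin{proof}[Proof of theorem \ref{thm}(b)]
Put $R_{j+1}=R_j^+$, and let $r$ be the largest index with $R_r\le\log\log d$. The numbers $y_j=4\log\log R_j$ satisfy $y_{j+1}\le4e^{3y_j/4}+4\le e^{y_j}$. Hence $\log^*R_j\le j+O(1)$, and $r\ge\log^*d-O(1)$.

We claim that, for $j\le r$, every $R_j$-trap $B$ with
$$
 |B|\ge\frac d{\log d}\prod_{i=1}^jR_i^4
$$
satisfies $m(B)\ge2^j\theta/20$. For $j=0$ this is lemma \ref{lem:trap}. Let $j\ge1$. If $m(B)>\log R_{j-1}$, the claim holds because $\log R_{j-1}\ge2^j$. Otherwise lemma \ref{lem:split} splits $B$ into two $R_{j-1}$-traps to which the induction hypothesis applies. The claim then follows from the superadditivity of $m$.

The set of all states is an $R_r$-trap, and $\prod_{i=1}^rR_i^4\le R_r^8\le\log d$. Therefore $m(\{1,\ldots,d\})\ge c\,2^{\log^*d}$. The bound on $h$ follows from (\ref{eq:hm}), and the bound on $\delta(M)$ from (\ref{eq:fano}).
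\end{proof}

\section{Conclusions}

A typical Markov matrix uses an entropy of about $\log d$ per step. A doubly stochastic matrix can remove all correlations in finite time with an entropy of order $2^{\log^*d}(\log d)/d$ per step, and no smaller order is possible. Allowing any decay time up to $\sqrt d/(\log d)^6$ gains at most a constant factor. In this whole range the optimal matrices show no trade-off between the orders of $h$ and $\tc$.

Some restriction on $\tc$ is needed. For a permutation matrix $P$, the matrix $(1-1/d)P+\one\,\one^T/d^2$ has $\tc\le d$, and $h\le(2\log d+1)/d$ by (\ref{eq:fano}). We have not determined where between $\sqrt d/(\log d)^6$ and $d$ the factor $2^{\log^*d}$ disappears.

\end{document}
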